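# Stream Influence Maximization for All Regions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Stream Influence Maximization (SIM) selects $k$ seed users from a stream of social actions. The checkpoint frameworks of Wang, Fan, Li and Tan support a spatial region by running one instance for that region. We ask what ratio a single small index can guarantee when each of $n$ actions has $D$ coordinates, such as location and time, and the query is an arbitrary box.

For fixed $D\ge2$, any $2\le b\le n$ and any polynomially bounded monotone submodular influence function, we show that $\tilde O(nb)$ checkpoints answer every box with ratio $\Omega((\log_b n)^{1-\lfloor D/2\rfloor})$. A query takes $O(k+\operatorname{polylog} n)$ time. In particular, the ratio is constant for planar regions combined with time intervals.

The trade-off is optimal for general influence functions. For $D\ge4$ and $b\ge\max\{k,\log_2 n\}$, no index of $nb$ bits does asymptotically better, even with $b$ function evaluations per query. Under the 3-uniform hyperclique hypothesis, four dimensions also rule out a constant ratio for the cardinality function with near-linear construction and polylogarithmic query time.

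Finally, we maintain a constant ratio for all rectangles of a polynomial-size planar grid over a sliding window of size $N$. This takes $\tilde O(N)$ checkpoints and $\tilde O(N)$ amortized checkpoint updates per action.

## 1. Introduction

Advertising campaigns are usually aimed at a place and a period, and the users worth recruiting depend on both. *Influence Maximization* (IM) [17] formalizes the choice of these users. *Stream Influence Maximization* (SIM), introduced by Wang, Fan, Li and Tan [23], measures influence from the replies and retweets in a sliding window. Their frameworks store *checkpoints*, which are solutions computed on parts of the stream, and answer a query by returning one of them. The optimal value is monotone and subadditive in the set of actions. From this they show that logarithmically many checkpoints lose only a factor of about two.

For location-aware queries, Appendix A of [23] filters the stream by the query region and runs the framework on what remains. The region must therefore be known in advance. When $n$ actions have $D$ coordinates each, there can be $\Theta(n^{2D})$ different boxes, too many to prepare one by one. This raises the following question.

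> *What ratio can a near-linear number of checkpoints guarantee for all boxes at once?*

The standard approach stores a solution for each canonical piece of a range tree and returns the best piece of the query. With $\tilde O(nb)$ stored pieces, it loses a factor of order $(\log_b n)^{D-1}$. Chazelle's lower bound [10] shows that no exact decomposition of the queries uses asymptotically fewer pieces. For a planar region and a time interval, the loss at near-linear size is thus about $\log^2 n$.

We show that the right exponent is $\lfloor D/2\rfloor-1$. Our *Range Influential Checkpoints* (RIC) framework uses each oracle answer in one of two ways. A large value gives good seeds for every box containing the tested box. A small value bounds the optimum of every box inside it. A search that varies $\lceil D/2\rceil$ coordinates at a time makes progress under either outcome. One further coordinate comes for free because the resulting boxes are nested, and only the remaining coordinates cost a logarithm each.

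Our contributions are listed below. Throughout, $D$ is fixed and the nonzero influence values are polynomially bounded.

- We construct RIC with $\tilde O(nb)$ calls to any $\varepsilon$-approximate oracle. Its ratio is $\Omega(\varepsilon(\log_b n)^{1-\lfloor D/2\rfloor})$. For $D=3$ it is $\frac{\varepsilon}{24(1+\beta)}$, for any fixed $\beta>0$. (Section 4)
- We maintain the latter ratio for all rectangles of a polynomial-size grid over a sliding window, with $\tilde O(N)$ amortized oracle updates per action. For one seed and the cardinality function, a randomized version takes $\tilde O(d)$ amortized time, where $d$ bounds the number of users influencing an action. (Section 5)
- We prove an unconditional matching lower bound for general monotone submodular influence functions, for $D\ge4$ and $b\ge\max\{k,\log_2 n\}$. It applies to every kind of index. For such functions and polylogarithmic $k$, near-linear size and polylogarithmic query time therefore allow a constant ratio **exactly when $D\le3$**. For the cardinality function with one seed, we prove a conditional lower bound that is tight for $D=4,5$ and bounded $d$. (Section 6)

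The upper bound uses only monotonicity and subadditivity, so it also applies to other range problems, including approximate range mode (Appendix A).

## 2. Related Work

We review three areas and then credit the tools that we borrow.

### 2.1 Influence Maximization

**IM on streams.** Wang et al. [23] obtain ratio $\varepsilon$ with $N$ checkpoints in their IC framework, and about $\varepsilon/2$ with logarithmically many in their SIC framework. Zhao et al. [24] treat interaction networks whose edges have general lifetimes. Peng [22] gives an incremental algorithm and fully dynamic lower bounds for the classical diffusion models. Each of these maintains a solution to one query.

**Location-aware IM.** Li et al. [20] accept a region at query time and use a spatial index to speed up seed selection. We require polylogarithmic query time in the worst case, apart from writing the output.

### 2.2 Function Estimation on Sliding Windows

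Smooth histograms [9] keep a few instances of an append-only algorithm. Epasto et al. [14] use this approach for submodular maximization. Krauthgamer and Reitblat [19] extend it to all bounded monotone subadditive functions, at a loss of about two. These results concern suffixes of one ordered stream. Theorem 1 treats this class of functions on boxes in any fixed dimension.

### 2.3 Orthogonal Range Queries

With $nb$ stored semigroup sums, some query needs $\Omega((\log_b n)^{D-1})$ of them [10]; see also [2]. RIC avoids this bound because the sets that cover a query in our analysis need not be stored.

For counting, shallow cuttings give small families of approximating orthants in three dimensions [1]. Their size bound relies on the objective being a count. Multiplicative approximations of the range mode are known for arrays [8, 15] and three-sided planar ranges [13]. Range summaries [4] give heavy hitters with additive error. We know of no earlier tight trade-off for general subadditive or submodular objectives on boxes.

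### 2.4 Borrowed Tools

Our use of a majority of the coordinates was suggested by the theorem of Alon et al. [5] on dominating sets in majority tournaments, although we do not use that theorem.

The cells in Section 6 are the standard hard instance for rectangle stabbing. Afshani, Arge and Larsen [3] used this geometry to obtain the exponent $\lfloor D/2\rfloor-1$ in a query-time lower bound for range reporting on pointer machines.

Our hard influence function is a variant of the matroid construction of Balcan and Harvey [6]. We realize the expansion it needs with boxes, and we show that each of its values reveals little information.

## 3. Problem Statement

As in [23], an action is either a root or a response to an earlier action. User $u$ *influences* action $a$ if $u$ performed $a$ or an ancestor of $a$. At most $d$ users influence any one action.

For a set $X$ of actions and a set $S$ of users, let $I_X(S)$ be the set of performers of the actions in $X$ that are influenced by a member of $S$. The ancestor need not belong to $X$, which is also the convention of [23]. Given a monotone submodular function $f$ on sets of users with $f(\emptyset)=0$, let
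$$\mathsf{OPT}(X)=\max_{|S|\le k}f(I_X(S)).$$

Each of the $n$ actions has a position in $\mathbb R^D$. One coordinate may be its timestamp. We identify a box with the set of actions located in it.

**Definition 1.** A *range SIM query* is an axis-parallel box $R$. An index has *ratio* $\rho$ if, for every $R$, it returns a set $S$ with $|S|\le k$ and $f(I_R(S))\ge\rho\,\mathsf{OPT}(R)$.

**Example 1.** Let $k=1$, let $f$ be the cardinality function, and cut $R$ into $m$ pieces. In each piece, two people reply to a local user and a third replies to a common user $u$. All repliers and local users are distinct, and the root posts lie outside $R$. The best seed of each piece has value $2$ in $R$, whereas $u$ has value $m$. Returning the best piece can thus lose a factor proportional to the number of pieces.

**Definition 2.** Given a box $R$, an *$\varepsilon$-approximate oracle* returns a set $S$ of at most $k$ users and a value $v$ with
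$$\varepsilon\,\mathsf{OPT}(R)\le v\le f(I_R(S)).$$
The triple $(R,S,v)$ is a *checkpoint*.

For example, the greedy algorithm is an oracle with $\varepsilon=1-1/e$.

We treat $D\ge2$, $\varepsilon$ and $\beta>0$ as constants, and $\tilde O$ hides polylogarithmic factors. The nonzero values of $f$ lie in $[1,n^{O(1)}]$. Coordinates and values fit in $O(\log n)$ bits.

Let $\mathcal T$ consist of the thresholds $\varepsilon(1+\beta)^j$ for $j=0,1,\dots$, up to the first that exceeds the upper bound on $f$. Then $|\mathcal T|=O(\log n)$. A set $X$ of actions is *$\tau$-low* if $\mathsf{OPT}(X)<\tau/\varepsilon$. If the oracle returns $v<\tau$ on $R$, then every subset of $R$ is $\tau$-low.

The next lemma extends Lemma 1 of [23] from intervals to arbitrary sets.

**Lemma 1.** *If $X\subseteq X'$, then $f(I_X(S))\le f(I_{X'}(S))$ for all $S$. If $X\subseteq X_1\cup\dots\cup X_m$, then $\mathsf{OPT}(X)\le\sum_j\mathsf{OPT}(X_j)$.*

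*Proof.* We have $I_X(S)\subseteq I_{X'}(S)$ and $I_X(S)\subseteq\bigcup_j I_{X_j}(S)$. The function $f$ is monotone and subadditive. ∎

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n$, $N$ | number of indexed actions, window size |
| $D$, $h$ | dimension, and $h=\lfloor D/2\rfloor$ |
| $b$ | space parameter, $2\le b\le n$ |
| $\varepsilon$, $\beta$ | oracle ratio, spacing of the thresholds |
| $G$ | side length of the coordinate grid |
| $z_A$ | the coordinates of $z$ indexed by $A$ |
| $[z,r]_A$ | the point equal to $z$ on $A$ and to $r$ elsewhere |

## 4. Range Influential Checkpoints

We describe RIC in Section 4.1 and analyze it in Section 4.2.

### 4.1 The RIC Framework

**Frames.** Replace coordinates by their ranks, so that they lie in $\{0,\dots,G-1\}$ for a power of two $G<2n$. A *frame* is a product $Z$ of dyadic intervals together with one of its corners. Within a frame, we translate and reflect the coordinates so that this corner is the origin and $Z$ is nonnegative. We then write $O(c)=\{x\in Z:x\le c\}$ and call this box an *orthant*.

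Every interval is dyadic, or is the union of a suffix of one dyadic interval and a prefix of another. Hence every query is a union of at most $2^D$ orthants, each in its own frame. Each action belongs to $O(\log^D n)$ frames.

**Anchors.** Let $\mu=\lceil b^{1/D}\rceil\ge2$ and $H=\lceil\log_\mu G\rceil$, so that $H+1=O(\log_b n)$. Define
$$\mathrm{Down}(y)=\{\mu^\ell\lfloor y/\mu^\ell\rfloor:0\le\ell\le H\},\qquad
\mathrm{Up}(x)=\bigcup_{\ell=0}^{H}\big(\mu^\ell\mathbb Z\cap[x,x+\mu^{\ell+1})\big).$$
The *anchors* of an action at position $p$ in a frame are the points of $\prod_i\mathrm{Up}(p_i)$. There are at most $(\mu(H+1))^D=\tilde O(b)$ of them.

**Construction and queries.** We run Algorithm 1 for every frame, every anchor $r$ of an action in that frame, and every $\tau\in\mathcal T$. To answer a query $R$, we return the seeds of a stored checkpoint of largest value among those whose box lies inside $R$. If there is none, we return the empty set.

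> **Algorithm 1: Resolve$(r,\tau)$**
>
> 1. Set $Y\leftarrow\{0,\dots,G-1\}^D$.
> 2. While $Y\neq\emptyset$:
>    - Choose $A$ and $z$ for $Y$ as in Lemma 2.
>    - Call the oracle on $O([z,r]_A)$ and store the checkpoint. Let $v$ be its value.
>    - If $v\ge\tau$, delete from $Y$ all $q$ with $q_A\ge z_A$.
>    - Otherwise, delete from $Y$ all $q$ with $q_A\le z_A$.

### 4.2 Theoretical Analysis

We first show that some test makes progress whatever the oracle answers.

**Lemma 2.** *For every finite nonempty $Y\subseteq\mathbb Z^D$ there are a point $z$ and a set $A$ of $\lceil D/2\rceil$ coordinates such that each of the sets $\{q\in Y:q_A\le z_A\}$ and $\{q\in Y:q_A\ge z_A\}$ has at least $2^{-D}|Y|$ points.*

*Proof.* Start with $Y'=Y''=Y$ and process the coordinates $i=1,\dots,D$. Let $z_i$ be a median of coordinate $i$ in $Y'$, and let $m_i$ be a median of it in $Y''$.

- If $z_i\le m_i$, keep the points of $Y'$ with $q_i\le z_i$ and the points of $Y''$ with $q_i\ge z_i$.
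- Otherwise, keep the points of $Y'$ with $q_i\ge z_i$ and the points of $Y''$ with $q_i\le z_i$.

In each step, both sets retain at least half of their points. One of the two cases occurs for at least $\lceil D/2\rceil$ coordinates, and we choose $A$ among these. The final sets $Y'$ and $Y''$ prove the claim. ∎

**Lemma 3.** *Algorithm 1 makes $O(\log n)$ oracle calls and takes $\operatorname{polylog} n$ further time. Afterwards, every grid point $q\ge r$ satisfies one of the following:*

1. *A stored checkpoint inside $O(q)$ has value at least $\tau$.*
2. *The orthant $O([q,r]_A)$ is $\tau$-low for some $A$ of size $\lceil D/2\rceil$.*

*Proof.* Each iteration deletes at least a $2^{-D}$ fraction of $Y$, so there are $O(\log G)$ iterations. The set $Y$ is always a union of cells of a grid with $O(\log G)$ breakpoints per axis. We can therefore count its points in any box in polylogarithmic time, and find the medians of Lemma 2 by binary search.

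Consider the iteration that deletes $q$. If $v\ge\tau$, then $z_A\le q_A$. Since $r\le q$, we get $[z,r]_A\le q$, which gives the first condition. Otherwise $q_A\le z_A$, so $O([q,r]_A)$ lies in the tested orthant, which is $\tau$-low. ∎

This argument does not require the oracle's values to be monotone. The next lemma supplies an anchor between an action and a query.

**Lemma 4.** *For integers $0\le x\le y<G$ there is an $r\in\mathrm{Up}(x)\cap\mathrm{Down}(y)$ with $x\le r\le y$.*

*Proof.* Put $y_\ell=\mu^\ell\lfloor y/\mu^\ell\rfloor$. Take the largest $\ell\le H$ with $y_\ell\ge x$, and let $r=y_\ell$. If $\ell=H$, then $r=x=0$. Otherwise $r\le y<y_{\ell+1}+\mu^{\ell+1}<x+\mu^{\ell+1}$. In both cases $r\in\mathrm{Up}(x)$. ∎

We also need to turn a cover by low sets into an approximation ratio.

**Lemma 5.** *Suppose that, for every $\tau\in\mathcal T$, either a stored checkpoint inside $R$ has value at least $\tau$, or the actions of $R$ are covered by at most $C$ sets that are $\tau$-low. Then the answer to $R$ has ratio at least $\frac{\varepsilon}{(1+\beta)C}$.*

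*Proof.* Let $v$ be the largest value of a stored checkpoint inside $R$, or $0$ if there is none. By Lemma 1, the answer has value at least $v$ on $R$.

Let $\tau$ be the smallest threshold greater than $v$. The second alternative must hold for $\tau$. If $\tau=\varepsilon$, each covering set has optimum below $1$, hence $0$, and so $\mathsf{OPT}(R)=0$. Otherwise $\tau\le(1+\beta)v$, and Lemma 1 gives $\mathsf{OPT}(R)\le C\tau/\varepsilon\le C(1+\beta)v/\varepsilon$. ∎

We can now state the guarantee of RIC.

**Theorem 1.** *For $2\le b\le n$, RIC is built with $\tilde O(nb)$ oracle calls and $\tilde O(nb)$ further time. It stores $\tilde O(nb)$ checkpoints in $\tilde O(nbk)$ bits and answers a query in $O(k+\operatorname{polylog} n)$ time. Its ratio is at least $\frac{\varepsilon}{(1+\beta)C}$, where*
$$C=2^D\binom Dh(H+1)^{h-1}=O\big((\log_b n)^{\lfloor D/2\rfloor-1}\big).$$
*In particular, $C=8$ for $D=2$ and $C=24$ for $D=3$.*

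*Proof.* Algorithm 1 is run $\tilde O(nb)$ times, so Lemma 3 gives the construction and size bounds. Containment of a stored box in $R$ is a dominance condition on its $2D$ endpoints. A range tree for maxima therefore finds the answer in polylogarithmic time, with polylogarithmic space overhead.

For the ratio, fix $R$ and $\tau$, and suppose that no stored checkpoint inside $R$ has value at least $\tau$. Let $O(q)$ be one of the at most $2^D$ orthants that form $R$.

Consider an action at $p\in O(q)$. By Lemma 4, it has an anchor $r$ with $p\le r\le q$ and $r_i\in\mathrm{Down}(q_i)$ for every $i$. By Lemma 3, some $O([q,r]_A)$ is $\tau$-low. This orthant contains $p$.

Choose such an orthant for every action in $O(q)$. Exactly $h$ coordinates lie outside each set $A$. Group the chosen orthants by $A$ and by the values of their first $h-1$ coordinates outside $A$. There are at most $\binom Dh(H+1)^{h-1}$ groups.

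Within a group, the corners differ in only one coordinate, so the orthants are nested. The largest orthants of the groups thus cover all actions of $O(q)$. Altogether, at most $C$ sets that are $\tau$-low cover $R$, and Lemma 5 applies. ∎

## 5. Checkpoints over Sliding Windows

We return to the location-aware setting of [23]. Actions arrive online, at positions in a known $G\times G$ grid. A query names a rectangle and concerns the last $N$ actions. In this section, $G$ and the values of $f$ are bounded by $N^{O(1)}$, and $G$ is a power of two.

As in [23], the oracle is append-only. It is fed actions one at a time, each with its influencing users, and it satisfies Definition 2 for the actions fed so far. Algorithm 1 cannot be used directly, because it may test a box that extends into the future.

### 5.1 Maintaining the Checkpoints

Divide the stream into *epochs* of $N$ actions. In a planar frame, let $O(x,y,t)$ consist of the actions of the current epoch that lie in $O((x,y))$ and arrive by time $t$.

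When an action arrives at time $s$ and position $(x_p,y_p)$, we start Algorithm 2 for every frame containing it and every $\tau\in\mathcal T$. A *test* runs the oracle on a box and stores the checkpoint. The test is *high* if the value is at least $\tau$, and *low* otherwise.

> **Algorithm 2: Track$(x_p,y_p,s,\tau)$**
>
> Start with $K=[x_p,G)\times[y_p,G)$. While $K=[x_1,x_2)\times[y_1,y_2)$ is nonempty:
>
> 1. Set $x^*=\lfloor(x_1+x_2)/2\rfloor$.
> 2. By binary search, find $y^*\in[y_1,y_2]$ such that
>    - $y^*=y_2$ or $O(x^*,y^*,s)$ tests high, and
>    - $y^*=y_1$ or $O(x^*,y^*-1,s)$ tests low.
> 3. Open *live* oracles on $O(x^*,y_p,t)$ and $O(x_p,y^*,t)$, where $t$ is the advancing current time. Wait until one has value at least $\tau$. Store its checkpoint and close both.
> 4. If it was the first, set $K\leftarrow[x_1,x^*)\times[y^*,y_2)$. Otherwise set $K\leftarrow[x^*+1,x_2)\times[y_1,y^*)$.

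The binary search treats $y_1-1$ as low and $y_2$ as high, and keeps one endpoint of each kind. It does not need monotone answers. After each arrival, every instance runs until it ends or waits in step 3.

**Lemma 6.** *At every time $t\ge s$ of the epoch, every grid point $(x,y)\ge(x_p,y_p)$ satisfies one of the following:*

1. *A stored checkpoint inside $O(x,y,t)$ has value at least $\tau$.*
2. *$O(x,y,s)$ is $\tau$-low.*
3. *$O(x,y_p,t)$ or $O(x_p,y,t)$ is $\tau$-low.*

*Proof.* Once condition 1 or 2 holds, it holds for the rest of the epoch. We maintain the invariant that every point outside $K$ satisfies one of these two. After step 2, the points of $K$ fall into four classes.

- If $x\ge x^*$ and $y\ge y^*$, the high test gives condition 1.
- If $x\le x^*$ and $y<y^*$, the low test gives condition 2.
- If $x<x^*$ and $y\ge y^*$, the first live oracle gives condition 3 during the wait. Step 4 removes these points only if the second oracle reaches $\tau$, which gives condition 1.
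- If $x>x^*$ and $y<y^*$, the second live oracle gives condition 3 during the wait. Step 4 removes these points only if the first oracle reaches $\tau$, which gives condition 1.

This proves both the invariant and the lemma. ∎

**Theorem 2.** *Over a sliding window of size $N$, every rectangle can be answered in $O(k+\operatorname{polylog}N)$ time with ratio $\frac{\varepsilon}{24(1+\beta)}$. The structure holds $\tilde O(N)$ stored or live checkpoints and makes $\tilde O(N)$ amortized oracle updates per action.*

*Proof.* Run Algorithm 2 as described. When an epoch ends, also replay it backwards through the same procedure, and keep the resulting checkpoints during the next epoch. Each checkpoint records its rectangle and time interval. A query returns the best checkpoint inside its rectangle and the current window. A range tree supporting insertions [7] finds it in polylogarithmic time.

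Fix a query and a threshold $\tau$ that no such checkpoint reaches. The window consists of a prefix of the current epoch and a suffix of the previous one, and that suffix is a prefix of the replay. The rectangle splits into at most four orthants. The query is therefore a union of at most eight sets of the form $O(x,y,t)$.

By Lemma 6, each action in such a set lies in a $\tau$-low set of the form $O(x,y,s)$, $O(x,y_p,t)$ or $O(x_p,y,t)$. Sets of the same form are nested, so three of them suffice. Lemma 5 applies with $C=24$.

The width of $K$ at least halves in each round, and a round opens $O(\log G)$ oracles. Thus an epoch and its replay open $\tilde O(N)$ oracles, each of which is fed at most $N$ actions. ∎

Up to polylogarithmic factors, this is the number of updates that IC [23] spends on a single region. It is far more than SIC spends on a single region. We next reduce the cost in a special case.

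### 5.2 A Case Study on a Single Seed

**Corollary 1.** *Let $k=1$, let $f$ be the cardinality function, and let the stream be fixed in advance. With $\varepsilon=1/4$, the ratio and query time of Theorem 1 are attained with total construction time $\tilde O(dnb)$. Those of Theorem 2 are attained with amortized update time $\tilde O(d)$. All answers are correct with high probability, in the second case within any given epoch.*

*Proof.* For each user $u$, apply the construction to $g_u(X)=|I_X(\{u\})|$, using only the actions that $u$ influences. This function is monotone and subadditive, and each action takes part in at most $d$ constructions. Pool all the checkpoints. The best one inside a query is at least as good as the best one belonging to the optimal user.

We implement the oracle with Cohen's minimum-rank estimator [11]. Give each performer an independent $\mathrm{Exp}(1)$ rank. If $g=g_u(R)>0$, the least rank in $I_R(\{u\})$ has distribution $\mathrm{Exp}(g)$. It falls below $\frac{\ln2}{2g}$ with probability less than $0.3$, and above $\frac{2\ln2}{g}$ with probability $1/4$.

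Let $M$ be the median of these minima over a sufficiently large, odd, logarithmic number of repetitions. By a Chernoff bound and a union bound, $v=\frac{\ln2}{2M}$ lies in $[g/4,g]$ for all users and boxes with high probability. For an empty box, put $v=0$. Range-minimum structures compute $v$ in polylogarithmic time. This implements the static construction and all tests.

A live oracle reaches $\tau$ exactly when, in a majority of repetitions, its box contains a rank at most $\frac{\ln2}{2\tau}$. For each user, threshold and repetition, keep the live rectangles that lack such a rank in a dynamic rectangle-stabbing structure. An arriving action with a small enough rank reports and deletes the rectangles containing it. Each live rectangle is reported at most once per repetition, so it costs polylogarithmic time in total. ∎

## 6. Lower Bounds

We now show that the loss from dimension four onwards is necessary. Let $D\ge4$, so that $h\ge2$.

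### 6.1 Cells and Probes

Fix integers $B\ge2$ and $L\ge4$. A *probe* is a tuple $q=(q^1,\dots,q^h)$ of integers, each written with $L$ digits in base $B$. A *shape* is a vector $\sigma\in\mathbb Z_{\ge0}^h$ with sum $L$. The number of shapes is
$$F=\binom{L+h-1}{h-1}\ge5.$$

A *cell* of shape $\sigma$ is the set of probes with prescribed first $\sigma_i$ digits in each $q^i$. There are $B^L$ cells of each shape, and each probe lies in exactly $F$ cells.

A uniformly random probe lies in a given cell with probability $B^{-L}$. It lies in two given distinct cells with probability at most $B^{-L-1}$. Indeed, distinct cells of one shape are disjoint, and cells of different shapes together prescribe at least $L+1$ digits.

A cell is a product of intervals $[l_i,r_i]$. Give it the position $(l_1,-r_1,\dots,l_h,-r_h)$, and give a probe $q$ the box
$$R_q=\{x:x\le(q^1,-q^1,\dots,q^h,-q^h)\}.$$
If $D$ is odd, append a zero to both vectors. The position of a cell lies in $R_q$ exactly when the cell contains $q$.

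We need many more probes than cells, while every small group of probes shares few cells.

**Lemma 7.** *Let $\lambda\ge1$ be an integer, and suppose that $B\ge F^3(8\lambda F^3)^8$. There is a set $Q$ of at least $\lambda B^L/2$ probes with the following property. Every nonempty $J\subseteq Q$ with $|J|\le F^2$ has a member that shares at most two of its cells with the other members of $J$.*

*Proof.* Sample $M=\lambda B^L$ independent uniform probes, and put $K=F^3$. Call a sequence of $t$ distinct sample indices, with $2\le t\le F^2$, *bad* if both of the following hold:

- Each member after the first lies in a cell that contains an earlier member.
- At least $t/8$ members lie in two distinct cells, each containing an earlier member.

The earlier members occupy at most $K$ cells. Given these members, the next one lies in one of their cells with probability at most $KB^{-L}$, and in two with probability at most $K^2B^{-L-1}$. There are at most $2^t$ choices for the positions in the second condition. The expected number of bad sequences of length $t$ is therefore at most
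$$M^t\,2^t\,(KB^{-L})^{t-1}(K/B)^{t/8}\le M(2\lambda K)^t(8\lambda K)^{-t}=M4^{-t}.$$

The sum over $t\ge2$ is at most $M/12$. Fix a sample with at most this many bad sequences, and delete one index from each. Let $Q$ consist of the remaining probes. By the case $t=2$, any two of them share at most one cell. In particular they are distinct, so $|Q|\ge M/2$.

Suppose that $J\subseteq Q$ is nonempty, $|J|\le F^2$, and every member shares at least three cells with the others. Join two members by an edge if they share a cell. This simple graph has minimum degree at least three. Take a connected component, with $t$ vertices. Kleitman and West [18] proved that every connected simple graph with $t$ vertices and minimum degree at least three has a spanning tree with at least $t/4+2$ leaves.

List the inner vertices of such a tree so that each after the first is adjacent to an earlier one. Then append the leaves, either in a fixed order or in its reverse. Each leaf shares one cell with its tree neighbor, which precedes it. It shares a different cell with another vertex, which precedes it in at least one of the two orders. One of the two orders is therefore bad, a contradiction. ∎

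### 6.2 General Influence Functions

Take $Q$ from Lemma 7, and take $m$ *candidates*. Each candidate $u$ has a *follower* $(u,c)$ for every cell $c$. For $q\in Q$, define the *block*
$$E_{q,u}=\{(u,c):q\in c\},$$
which has $F$ elements. For a family $J$ of blocks, let $E(J)$ be its union.

Blocks of different candidates are disjoint. So Lemma 7 gives the following property.

> **(P)** Every nonempty family of at most $F^2$ blocks has a block with at most two elements in the union of the others.

Removing such blocks one at a time gives
$$|E(J)|\ge(F-2)|J|+2\qquad\text{for }1\le|J|\le F^2.\tag{1}$$

Let $w:Q\to\{1,\dots,m\}$ assign a *winner* to each probe. Call $E_{q,u}$ *strong* if $u=w(q)$, and *weak* otherwise. For a set $X$ of followers, define
$$\psi(J,X)=|E(J)\cup X|-(F-4)|J|,\qquad f_w(X)=\min\Big\{F,\ \min_J\psi(J,X)\Big\}.$$
The inner minimum is over all families $J$ of at most $F$ weak blocks, including the empty family.

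**Lemma 8.** *The function $f_w$ is monotone and submodular, and $f_w(\emptyset)=0$. Weak blocks have value at most $4$, and strong blocks have value $F$.*

*Proof.* Monotonicity is immediate. By (1), $\psi(J,X)\ge2|J|$ whenever $|J|\le F^2$. In particular $f_w(\emptyset)=0$.

For submodularity, take sets $X$ and $X'$. If either has value $F$, the submodular inequality follows from monotonicity and $f_w\le F$. Otherwise, let $J$ and $J'$ attain their values. As a function of the pair $(J,X)$, $\psi$ is a coverage function minus a modular function. Hence
$$f_w(X)+f_w(X')\ge\psi(J\cup J',X\cup X')+\psi(J\cap J',X\cap X').$$
The last term is at least $f_w(X\cap X')$. If $|J\cup J'|\le F$, the first term on the right is at least $f_w(X\cup X')$ by definition. If $F<|J\cup J'|\le2F$, that term exceeds $2F$, so the same bound holds.

For a weak block $E$, we have $\psi(\{E\},E)=4$. For a strong block $E$ and any admissible $J$, applying (1) to $J\cup\{E\}$ gives $\psi(J,E)\ge F+2|J|$. ∎

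An evaluation of $f_w$ reveals little about $w$, even on a very large set.

**Lemma 9.** *For every $X$ there is a family $\mathcal C(X)$ of at most $F^2$ blocks, independent of $w$, such that $f_w(X)$ is determined by which of these blocks are weak.*

*Proof.* If $|X|\ge F^2$, then $\psi(J,X)\ge4F$ for every admissible $J$. So $f_w(X)=F$, and the empty family suffices.

Suppose that $|X|<F^2$. Start with $\mathcal C=\emptyset$. While some block outside $\mathcal C$ has at least three elements in $X\cup E(\mathcal C)$, add it to $\mathcal C$. After $s$ additions, with $1\le s\le F^2$, inequality (1) gives
$$(F-2)s+2\le|X\cup E(\mathcal C)|\le|X|+(F-3)s.$$
Thus $s\le|X|-2$, and the process stops with fewer than $F^2$ blocks.

Let $J$ be an inclusion-minimal admissible minimizer of $\psi(\cdot,X)$. Suppose that $J\setminus\mathcal C$ is nonempty. By (P), it contains a block $E$ with at most two elements in the other blocks of $J\setminus\mathcal C$. Since $E\notin\mathcal C$, it also has at most two elements in $X\cup E(\mathcal C)$.

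Deleting $E$ from $J$ therefore reduces $|E(J)\cup X|$ by at least $F-4$, and does not increase $\psi$. This contradicts minimality. Hence $J\subseteq\mathcal C$, and the minimum may be restricted to subfamilies of $\mathcal C$. ∎

In the next theorem, an *index* is any string computed from the stream and $f$. The query procedure may read this string and the entire stream, compute without limit, and evaluate $f$ on sets of its choice.

**Theorem 3.** *For every $D\ge4$ there is a constant $c_D$ with the following property. Let $n,k,b$ be positive integers with $\max\{2,k,\log_2n\}\le b\le n$. No index of at most $nb$ bits that makes at most $b$ evaluations per query has ratio greater than*
$$c_D\,(\log_b n)^{1-\lfloor D/2\rfloor}$$
*for all streams of $n$ actions and all monotone submodular $f$ with values in $\{0,\dots,n\}$. This also holds for randomized indexes that answer all boxes correctly with probability at least $1/2$.*

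*Proof.* **Parameters.** Put
$$\Phi=(2b)^h,\quad P=b^2\Phi^2+b,\quad m=2P,\quad\lambda=48km\Phi bP,$$
$$B_0=\Phi^3(8\lambda\Phi^3)^8,\qquad n'=\frac{n}{2km\Phi}.$$
Both $B_0$ and $2km\Phi$ are at most $b^\kappa$ for a constant $\kappa=\kappa(D)$. If $\log_b n<10\kappa$, the theorem is trivial for large enough $c_D$. Otherwise, set
$$L=\lfloor\log_{B_0}n'\rfloor,\qquad B=\lfloor(n')^{1/L}\rfloor.$$

Since $n'\ge\sqrt n$, we have $L\ge4$ and $L=\Omega(\log_b n)$. Also $L\le\log_2 n\le b$, so $F\le\Phi$. As $B\ge B_0$, Lemma 7 applies.

Since $B\ge L$, we have $B^L\le n'<(B+1)^L\le3B^L$. It follows that
$$|Q|\ge\lambda n'/6=4nbP.$$

**The instance.** Make $k$ disjoint copies of all candidates and followers. Each candidate posts a root outside all the boxes $R_q$. Each follower $(u,c)$ replies to the root of $u$ in its own copy, at the position of cell $c$. This uses $km(1+FB^L)\le n$ actions. Pad the stream with roots outside the boxes. The stream does not depend on $w$.

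Let $f$ be the sum of $f_w$ over the $k$ copies, with the same $w$ in each, ignoring all users who are not followers. On $R_q$, the $k$ copies of $w(q)$ together have value $kF$. By Lemma 8, every other single user has value at most $4$. Any answer with ratio greater than $4/F$ must therefore contain a copy of $w(q)$.

**No short string works.** Choose $w$ uniformly at random. Fix a stored string and the random choices of the query procedure.

By Lemma 9, an evaluation of $f$ can be simulated by at most $kF^2$ questions of the form "is $w(q')=u$?". At most $k$ more questions check whether an answer contains the winner. A query and its check thus ask at most $P$ questions.

Proceed in rounds. In each round, choose a probe $q$ that has not appeared in any question, run the query $R_q$, and check its answer. Stop at the first failure.

Given the earlier rounds, $w(q)$ is uniform and independent of the other winners. Success requires that one of at most $P$ questions about $q$ is answered positively. Its conditional probability is therefore at most $P/m=1/2$.

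Each round touches at most $P$ probes, so untouched probes are available for at least $|Q|/P\ge4nb$ rounds. The fixed string thus answers all boxes correctly for at most a $2^{-4nb}$ fraction of the assignments $w$.

There are fewer than $2^{nb+1}$ strings. So the probability that any of them works is less than $2^{1-3nb}<1/2$. Averaging over the random choices gives a $w$ on which the index succeeds with probability less than $1/2$.

Finally, $F\ge L^{h-1}/(h-1)!$, so $4/F=O((\log_b n)^{1-h})$. ∎

The theorem remains valid if the first coordinate must be the timestamp. Post all roots first, and then the replies in order of their first coordinate. The first constraint of $R_q$ becomes a time interval that starts after the roots.

**Corollary 2.** *For each fixed $D\ge2$ there is a constant $c$ such that, whenever $(k\log_2 n)^c\le b\le n$, the best ratio of an $nb$-bit index with query time $O(k+\operatorname{polylog} n)$, over general polynomially bounded influence functions, is*
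$$\Theta\big((\log_b n)^{1-\lfloor D/2\rfloor}\big).$$

*Proof.* Apply Theorem 1 with the greedy oracle and space parameter $\sqrt b$. For large enough $c$, the index fits in $nb$ bits. For $D\le3$, its ratio is constant. For $D\ge4$, a query makes at most $b^{O(1)}$ evaluations. Theorem 3, applied with that power of $b$, gives the matching bound. If that power exceeds $n$, then $\log_b n=O(1)$ and the bound is trivial. ∎

### 6.3 The Cardinality Function

For the cardinality function, the stream itself determines all answers, so a lower bound must restrict the running time.

We use the *3-uniform hyperclique hypothesis* [21]. It states that, for every $r\ge4$ and $\eta>0$, no randomized algorithm detects an $r$-clique in an $r$-partite 3-uniform hypergraph with $\nu$ vertices per part in time $O(\nu^{r-\eta})$. A clique is a vertex set all of whose triples are edges.

**Theorem 4.** *Assume the 3-uniform hyperclique hypothesis. Let $D\ge4$, let $F\ge5$ be an integer, and let $0<\delta<1/F$. No index with construction time $O(n^{1+\delta})$ and query time $O(n^\delta)$ has ratio greater than $3/F$. This holds for $k=1$, the cardinality function, and streams in which every reply is to a root.*

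*Proof.* Let the parts of the hypergraph be $V_0,\dots,V_F$, and identify each with the digits in base $B=\nu$. Use the cells of Section 6.1 with two strings of length $L=F-1$, setting any unused coordinates to zero.

Every $u\in V_0$ posts a root outside all query boxes. Consider each $i\in\{1,\dots,F\}$ and each choice of vertices $z_j\in V_j$, for $j\in\{1,\dots,F\}\setminus\{i\}$, that forms a clique together with $u$. A new user replies to $u$ at the cell with prefixes
$$(z_1,\dots,z_{i-1})\quad\text{and}\quad(z_F,\dots,z_{i+1}).$$
This cell has shape $(i-1,F-i)$. The stream has $n=O(\nu^F)$ actions and is built in $O(\nu^F)$ time.

For each $z\in V_1\times\dots\times V_F$, query the box of the probe $((z_1,\dots,z_{F-1}),(z_F,\dots,z_2))$. The value of $u$ in this box is the number of indices $i$ for which $\{u,z_1,\dots,z_F\}\setminus\{z_i\}$ is a clique.

If $\{u,z_1,\dots,z_F\}$ is a clique, this value is $F$. Otherwise some triple is missing, and every counted $z_i$ must belong to that triple, so the value is at most $3$. A replier has value at most $1$.

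Whenever $z$ extends to a clique, an index with ratio greater than $3/F$ must therefore return a vertex that extends it. We check each answer in constant time. The total time is $O(\nu^{F(1+\delta)})$, and $F(1+\delta)<F+1$. This contradicts the hypothesis. ∎

For $D\in\{4,5\}$ and bounded $d$, Corollary 1 with $b=n^{\delta/2}$ achieves ratio $\Omega(\delta)$ within these time bounds. Under the hypothesis, the optimal ratio in this setting is thus $\Theta(\delta)$ as $\delta\to0$.

## 7. Conclusion

We determined, up to a constant factor, the ratio that an index of $nb$ bits can guarantee for SIM on all boxes, for general influence functions and $b\ge(k\log n)^{c}$. Two spatial coordinates and time cost only a constant factor. From there on, the loss gains a factor $\log_b n$ at every even dimension. For planar rectangles, the constant ratio can also be maintained over a sliding window.

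Three questions remain open. We do not know whether Theorem 2 admits polylogarithmic update time for general $k$. We have not optimized the constant $24$. For the cardinality function in dimension six and above, our upper and lower bounds do not match.

## Appendix A. Discussion

**Other subadditive objectives.** Let $g$ be a monotone subadditive function on the subsets of $n$ points in $\mathbb R^D$, with $g(\emptyset)=0$ and nonzero values in $[1,n^{O(1)}]$. Suppose that an oracle returns a value in $[\varepsilon g(R),g(R)]$ for each box $R$.

Section 4 uses no other property of $\mathsf{OPT}$. Hence $\tilde O(nb)$ oracle calls yield an index that estimates $g$ on every box within the factor of Theorem 1, in polylogarithmic time. For example, if the points carry the edges of a graph, $g$ may be the size of a maximum matching or of a minimum vertex cover.

**Approximate range mode.** Given colored points, a range mode query asks for a most frequent color in a box. The exact problem is studied in [16].

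Apply Theorem 1 to each color separately, with exact range counting [12] as the oracle, and pool the checkpoints as in Corollary 1. This gives a deterministic structure with $\tilde O(nb)$ space and construction time, polylogarithmic query time, and ratio $\Omega((\log_b n)^{1-\lfloor D/2\rfloor})$.

Coloring each reply in Theorem 4 by the author of its root turns that instance into a range mode instance. The conditional bound $\Theta(\delta)$ in dimensions four and five therefore holds for approximate range mode as well.
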